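# A SHORT PROOF OF MURTAGH'S EXPECTED-TIME BOUNDS FOR HIERARCHIC CLUSTERING WITH UNIFORM CLUSTER CENTRES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Keywords: Hierarchic clustering, reciprocal nearest neighbours, expected time

## 1. Introduction

The median, centroid and Ward methods build a hierarchy by merging clusters, each of which is represented by a centre. Murtagh [1] studied an algorithm which finds nearest neighbours with a grid and merges all reciprocal pairs at once. His model takes the centres at every stage to be independent and uniform in a bounded plane region, whatever the cluster sizes. In this model he obtained expected times, for N points, of O(N) for the median and centroid methods and O(N log N) for Ward's method.

His argument has three ingredients. The first is the analysis of grid searching by Bentley, Weide and Yao [2]. The second is the limiting probability, about 0.6215, that a random point has a reciprocal nearest neighbour (see [3]). The third, for Ward's method, is an informal reduction to a perfectly balanced hierarchy, the only one for which the stages are counted.

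Later work has considered related questions. Sumengen et al. [4] show that O(log N) stages suffice if a fixed expected fraction of the clusters merge at each stage, and they verify this condition in two single link models. Bateni et al. [5] use a potential function to bound the height of centroid and Ward hierarchies in low dimension. A bound on the height, however, need not bound the number of stages [4].

We prove both of Murtagh's bounds, for the same algorithm and model, without any of the three ingredients. A packing of discs bounds the cost of a stage. A union bound shows that one quantity shrinks geometrically in expectation. This quantity is the number of clusters for the median and centroid methods, and the sum of the reciprocals of the cluster sizes for Ward's method. The three methods are treated together, and no outside result is needed.

The packing inequality is well known (see [6] for bounds of this kind), and deleting a point to gain independence and counting isolated close pairs are standard devices. Bounding Ward's search radius through the nearest centre occurs, in similar forms, in [1] and [7]. We know of no earlier use of the sum of reciprocal sizes to count stages.

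## 2. The clustering algorithm

At any time there are m points \(x_1,\dots,x_m\), representing clusters of sizes \(n_1,\dots,n_m\) with sum N. Initially all sizes are 1. The nearest neighbour (NN) of i is the point \(j\ne i\) of least dissimilarity from i. Two points are reciprocal NNs (RNNs) if each is the NN of the other. The following is Algorithm 3 of [1].

**Algorithm**

*Step 1.* Compute the NN of each current point.

*Step 2.* Merge every pair of RNNs into one point.

*Step 3.* Repeat while at least two points remain.

One pass through Steps 1 and 2 is a *stage*. A merged pair is placed at its midpoint in the median method, and at its size-weighted mean in the other two. Give each point the coefficient

\[
a_i=1\quad\text{(median, centroid)},\qquad a_i=1/n_i\quad\text{(Ward)}.
\]

With d the Euclidean distance, all three dissimilarities may then be written

\[
\delta(i,j)=\frac{d^2(i,j)}{a_i+a_j}.
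\]

For Ward's method this is the usual \(n_in_jd^2(i,j)/(n_i+n_j)\). For the others it is half the squared distance, and the factor does not affect the NNs. In all cases \(0<a_i\le 1\), and

\[
\text{merging } i \text{ and } j \text{ gives a coefficient at most } \min(a_i,a_j)\le\tfrac12(a_i+a_j). \tag{1}
\]

Step 1 is implemented as in [1]. Scale the data to lie in the unit square. At each stage, distribute the m points among \(\Theta(m)\) square cells of side \(h=\Theta(m^{-1/2})\). This takes O(m) time, with arithmetic and rounding at unit cost.

The search from i examines its own cell (layer 0), and then the surrounding layers 1, 2, … of cells. After layer \(\ell\), the distance \(\rho\) from \(x_i\) to the outside of the searched block is at least \(\ell h\). The search ends when the grid is exhausted, or when some examined point \(j\ne i\) satisfies

\[
\delta(i,j)\le\frac{\rho^2}{a_i+1}. \tag{2}
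\]

No unexamined point can do better, since its distance is at least \(\rho\) and its coefficient is at most 1. For Ward's method (2) is the test (∗) of [1]. For the other methods it says \(d(i,j)\le\rho\).

## 3. Expected time under the uniformity hypotheses

Fix a region R of the unit square with positive area \(1/B\). Constants below may depend on B and on the constants in the choice of h.

**Hypothesis 1.** The N input points are independent and uniform in R.

**Hypothesis 2.** At the start of each stage, given the number of points and their coefficients, the points are independent and uniform in R.

These are the hypotheses of [1], with the second spelt out. It is worded there simply as uniformity at every stage, but it is used in the above sense. The result quoted from [2] concerns independent points, and the Ward estimate multiplies its constant cost by a cluster size, which presumes that sizes carry no information about spacing. For the median and centroid methods, the conditioning is on the number of points alone.

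In Propositions 1 and 2 we consider one stage, with \(m\ge2\) and \(a_1,\dots,a_m\) given. Ties have probability zero, and each point falls in a given set A with probability at most \(B\cdot\operatorname{area}(A)\).

**Proposition 1.** *Under Hypothesis 2, the expected time of a stage is \(O(\sum_i 1/a_i)\). This is O(m) for the median and centroid methods, and O(N) for Ward's method.*

**Proof.** We may assume \(m\ge3\). The work outside the searches is O(m), so it suffices to show that the search from i takes expected time \(O(1/a_i)\).

Suppose another point j lies at distance r from i. Once \(\ell h\ge r\sqrt{2/a_i}\), we have \(\rho>r\), so j has been examined. Moreover \(\delta(i,j)\le r^2/a_i\le\rho^2/2\), so (2) holds. The search therefore stays in the block C(r) formed by layers 0 to \(\lceil (r/h)\sqrt{2/a_i}\,\rceil\), and

\[
\operatorname{area}C(r)\le\bigl(2r\sqrt{2/a_i}+3h\bigr)^2\le 16r^2/a_i+18h^2 .
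\]

Fix \(k\ne i\). For each \(j\ne k\), let \(r_j\) be the distance from j to the closest point other than j and k. The \(m-1\) open discs with centres \(x_j\) and radii \(r_j/2\) are disjoint and lie in a square of side 3, so \(\sum_j r_j^2\le36/\pi<12\). By symmetry \(\mathrm E\,r_i^2\le12/(m-1)\), whence

\[
\mathrm E\operatorname{area}C(r_i)=O\bigl(1/(ma_i)\bigr).
\]

Dividing by \(h^2\) shows that the search visits \(O(1/a_i)\) cells in expectation. Since \(C(r_i)\) is independent of \(x_k\), the search examines k with probability \(O(1/(ma_i))\). Summing over k gives \(O(1/a_i)\) examined points in expectation. □

Progress will be measured by \(S=a_1+\dots+a_m\).

**Proposition 2.** *Under Hypothesis 2, the expected value of S after a stage is at most \(\theta S\), where \(\theta=1-1/(1600B)\).*

**Proof.** Call i *light* if \(a_i\ge S/(2m)\). The other points contribute at most S/2 to S, so the light points contribute at least S/2. We show that each light point i has an RNN with probability at least \(1/(400B)\).

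For the analysis only, cut the unit square into \(q^2\) equal square boxes, where \(q=\lceil9\sqrt{Bm}\,\rceil\le10\sqrt{Bm}\). Fix \(j\ne i\). If the boxes have probabilities \(p_b\), then i and j share a box with probability \(\sum_b p_b^2\ge1/q^2\), by the Cauchy–Schwarz inequality.

Condition on positions of i and j in a common box, so that \(d^2(i,j)\le2/q^2\). They are RNNs unless some third point k has \(\delta(u,k)\le\delta(i,j)\) for \(u=i\) or \(u=j\). This requires

\[
d^2(u,k)\le\frac{a_u+a_k}{a_i+a_j}\,d^2(i,j)\le\Bigl(1+\frac{a_k}{a_i}\Bigr)\frac{2}{q^2},
\]

which confines \(x_k\) to two discs. Since i is light, the probability that any such k exists is at most

\[
\sum_{k\ne i,j}\frac{4\pi B}{q^2}\Bigl(1+\frac{a_k}{a_i}\Bigr)
\le\frac{4\pi B}{q^2}\Bigl(m+\frac{S}{a_i}\Bigr)
\le\frac{12\pi Bm}{q^2}<\frac12 .
\]

Thus i and j are RNNs with probability at least \(1/(2q^2)\). These events are disjoint for different j, so i has an RNN with probability at least \((m-1)/(2q^2)\ge1/(400B)\).

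By (1), the stage reduces S by at least half the sum of the coefficients of the points which have an RNN. The expected reduction is therefore at least \(\frac12\cdot\frac1{400B}\cdot\frac S2\). □

Number the stages \(t=0,1,2,\dots\). Let \(S_t\) be the value of S at the start of stage t, with \(S_t=0\) if the algorithm has already stopped. Since \(S_0=N\), Proposition 2 gives

\[
\mathrm E\,S_t\le N\theta^t. \tag{3}
\]

For the median and centroid methods, \(S_t\) is the number of points processed at stage t. By Proposition 1 and (3), the expected total time is \(O(\sum_t N\theta^t)=O(N)\). This proves the first bound (Proposition 3 of [1]).

**Proposition 3.** *Under Hypotheses 1 and 2, the algorithm takes O(N) expected time for the median and centroid methods.*

For Ward's method every coefficient is at least 1/N, so \(S_t\ge1/N\) whenever stage t is executed. By (3) and Markov's inequality, the expected number of stages is at most

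\[
\sum_{t\ge0}\min(1,N^2\theta^t)\le\frac{2\log N}{\log(1/\theta)}+1+\frac1{1-\theta}=O(\log N).
\]

Given that a stage is executed, its expected time is O(N) by Proposition 1. This proves the second bound (Proposition 5 of [1]).

**Proposition 4.** *Under Hypotheses 1 and 2, the algorithm takes O(N log N) expected time for Ward's method.*

## 4. Remarks and conclusion

Uniformity entered only through the bound B on the density. The proofs therefore hold unchanged if, at each stage and given the coefficients, the points are independent with a common density at most B on the unit square. The density may vary from stage to stage, and no condition on the shape of its support is needed. The plane is used in Proposition 1: enlarging the search radius by a factor of order \(\sqrt{n_i}\) enlarges the area by a factor of order \(n_i\), and the \(n_i\) sum to N. We make no claim for higher dimensions.

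Hypothesis 2 is an idealization, as is acknowledged in [1]. It holds exactly if the centres are drawn afresh before each stage while the sizes are carried forward. It is not asserted for the true centres of uniform input, and neither [1] nor this note proves the bounds from Hypothesis 1 alone.
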